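# ORDERS OF STATIONARY ANALYTIC METHODS WITH MEMORY IN BANACH SPACES, AND OPTIMALITY OF THE KING-WERNER METHOD AMONG THOSE OF NEWTON'S COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary affine invariant iterative methods with finite memory are studied for equations in Banach spaces. The methods are assumed to be analytic at the solution, with an error expansion that does not depend on the space. The finite orders greater than one of such methods with $k$ stored points are shown to be exactly the spectral radii greater than one of $k\times k$ nonnegative integer matrices. After a polynomial change of variables, the usual matrix estimate of the order is always exact. This order holds on a convergence ball determined by Smale's $\gamma$, and it is attained on a finite polynomial system. It is also proved that no stationary analytic method with one evaluation of $f$ and one of $f'$ per step has order greater than $1+\sqrt2$, whatever finite number of points and operators it stores. Thus the King-Werner method is optimal in this class.

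## 1. INTRODUCTION

Let $f$ be a nonlinear operator between real or complex Banach spaces $E$ and $F$, and let $x^*$ be a zero at which $f'$ is invertible. The method of King [11] and Werner [16] for computing $x^*$ is

$$
(1.1)\qquad
\begin{aligned}
x_{n+1}&=x_n-f'(y_n)^{-1}f(x_n),\\
z_{n+1}&=x_{n+1}-f'(y_n)^{-1}f(x_{n+1}),\\
y_{n+1}&=(x_{n+1}+z_{n+1})/2 .
\end{aligned}
$$

Ye, Li and Hou [18] obtained a convergence criterion and a convergence ball for it. Like the Newton method, it needs one new value of $f$ and one of $f'$ per step, but remembering one more point raises the order from $2$ to $1+\sqrt2$. This gain comes from a cancellation. Termwise estimates in the errors of $x_n$ and $y_n$ give only order $2$, and the true order appears when $y_n$ is replaced by $z_n=2y_n-x_n$. Three questions follow. Which orders can memory produce in Banach spaces? Can every such cancellation be exposed by a change of variables? Can more memory, or a better formula, improve on (1.1) at the same cost?

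The order of a method with memory is usually estimated by the matrix method of Herzberger [9], or by the theory of coupled sequences of Schmidt and Burmeister [13, 3]. These start from given error inequalities, so they yield only lower bounds for the order of the method. For dominant holomorphic iterations in two complex variables, Favre and Jonsson [8] proved by valuation theory that the order is a quadratic integer. Upper bounds in terms of cost were proved recently for multipoint methods without memory, in [6] for scalar equations and in [5] for systems. For scalar equations, methods with memory and Newton's cost reach order $1+\sqrt3$ and even approach $3$, see [15, 2]. Their formulas, however, divide by differences of iterates.

In the present paper the three questions are answered for the *analytic methods* defined in Section 2. These include all stationary affine invariant formulas built from $f$, its derivatives, integral divided differences, and inverses of operators that are invertible at the solution. The order is always that of the whole stored state, in the worst case over all equations and all nearby starting states. Formulas that use norms, inner products, coordinates or the step number are not covered, nor is Steffensen's node $x+f(x)$.

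In Section 3 we determine all finite orders greater than one of analytic methods with $k$ stored points, and show that a change of variables always makes the matrix method exact. The scalar analogue of the latter statement is false. In Section 4 we give a convergence ball on which this order holds, and a finite polynomial system on which it is the exact R-order for almost every nearby start. In Section 5, where stored operators are also allowed, we prove that $1+\sqrt2$ is the largest order of an analytic method with Newton's cost. Corollaries and examples are given in the final section.

The use of trees goes back to Butcher [4]. The plan of Section 3, which is to optimize a Perron eigenvalue over a discrete set, is modelled on the train track theorem of Bestvina and Handel [1]. Comparing two equations with the same data, as in Section 5, is the principle of [2, 17].

## 2. PRELIMINARIES

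The scalar field is $\mathbb R$ or $\mathbb C$. By an *equation* we mean an analytic operator $f$ together with a zero $x^*$ at which $f'$ is invertible. Put
$$A_j=\frac1{j!}f'(x^*)^{-1}f^{(j)}(x^*),\qquad j\ge2 .$$
Following Smale [14], let $\gamma>0$ satisfy $\|A_j\|\le\gamma^{j-1}$ for all $j$. We regard $f$ as given by its Taylor series on the ball $\mathbf B(x^*,1/\gamma)$. Product spaces carry the maximum norm.

*Trees* in the variables $u_1,\dots,u_k$ are defined recursively. Each variable is a tree, and if $\tau_1,\dots,\tau_j$ are trees with $j\ge2$, so is the unordered list $[\tau_1,\dots,\tau_j]$. The occurrences of variables in $\tau$ are its *leaves*, and their number is the *degree* $|\tau|$. There are finitely many trees of each degree.

Let $\mathcal P$ and $\mathcal S$ be the spaces of finite and of formal infinite linear combinations of trees. The bracket extends multilinearly to both, and it gives an identification
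$$(2.1)\qquad \mathcal P=\operatorname{span}(u_1,\dots,u_k)\oplus\bigoplus_{j\ge2}\operatorname{Sym}^j\mathcal P .$$
For $\varphi\in\mathcal S$ and $\Psi\in\mathcal S^k$, let $\varphi\circ\Psi$ be the result of substituting $\Psi_i$ for $u_i$, and let $\Psi^n$ be the $n$-th iterate. The least degree occurring in a series or a tuple of series is denoted by $\operatorname{ord}$.

Given an equation and $e\in E^k$, the value $\tau(e)$ is obtained by replacing $u_i$ by $e_i$ and each bracket with $j$ entries by $A_j$. By induction,
$$(2.2)\qquad \gamma\|\tau(e)\|\le\prod_{\text{leaves }u_i\text{ of }\tau}\gamma\|e_i\| .$$
A series $\varphi=\sum\varphi_\tau\tau$ is *convergent* if $|\varphi|_\rho=\sum|\varphi_\tau|\rho^{|\tau|}<\infty$ for some $\rho>0$. This norm is submultiplicative for brackets and tends to $0$ with $\rho$. Hence substitution preserves convergence. It corresponds to composition of maps when $\gamma\|e\|$ is below a threshold independent of the equation.

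**Definition 2.1.** An *analytic method with $k$ points* is a rule $p\mapsto p^+$ on states $p\in E^k$ for which there are $\rho>0$ and $\Phi\in\mathcal S^k$, with all $|\Phi_i|_\rho<\infty$, such that for every equation
$$p_i^+-x^*=\Phi_i(e),\qquad e=(p_1-x^*,\dots,p_k-x^*),\qquad \gamma\|e\|<\rho .$$

To see that the formulas described in Section 1 have this property, use invariance under linear changes of $F$ to arrange $f'(x^*)=I$. If $\varphi,\psi$ are convergent, so is
$$f(x^*+\varphi)=\varphi+[\varphi,\varphi]+[\varphi,\varphi,\varphi]+\cdots ,$$
and so are the values of the derivatives of $f$ at $x^*+\varphi$ on convergent series. The operators $f'(x^*+\varphi)$ and $\int_0^1f'(x^*+\varphi+s(\psi-\varphi))\,ds$ equal $I$ plus a convergent series of trees with one blank leaf for the argument. Operators of the form $cI$ plus such a series are closed under sums and products. By the Neumann series, they are closed under inversion when $c\neq0$. Thus any finite formula made of these operations that fixes $(x^*,\dots,x^*)$ is an analytic method. Storing $f(p_i)$ or a factorization of $f'(p_i)$ only requires counting $p_i$ among the points.

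Put $c_n=\operatorname{ord}\Phi^n$. This is the largest exponent for which the error $e^{(n)}$ after $n$ steps is $O(\|e^{(0)}\|^{c_n})$ for all equations. Indeed, one may take for $E$ the span of the trees of degree at most $c_n$, with the truncated brackets as the $A_j$. Since $c_{n+m}\ge c_nc_m$, the *order*
$$(2.3)\qquad \lambda=\lim_{n\to\infty}c_n^{1/n}=\sup_nc_n^{1/n}$$
exists in $[1,\infty]$.

**Definition 2.2.** Let $w_1,\dots,w_k$ be positive weights, and let $w(\tau)$ be the sum of the weights of the leaves of $\tau$. A number $\mu\ge1$ is *admissible* for $\Psi\in\mathcal S^k$, with weights $w$, if every tree of $\Psi_i$ has weight at least $\mu w_i$, for each $i$. The *leading part* $H\in\mathcal P^k$ consists of the terms for which equality holds. We call $H$ *triangular up to $r$* if, for each $i\le r$, every tree of $H_i$ has a leaf $u_j$ with $j<i$.

Admissible numbers are the lower bounds supplied by the matrix method. The number $1$ is always admissible, with equal weights. If $\mu$ is admissible, then every tree of $(\Psi^n)_i$ has weight at least $\mu^nw_i$, and the terms of exactly this weight form $(H^n)_i$. With $\delta=\min w_i/\max w_i$, it follows that
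$$(2.4)\qquad \operatorname{ord}\Psi^n\ge\delta\mu^n,\qquad\text{and}\qquad \operatorname{ord}\Psi^n\le\mu^n/\delta\quad\text{if }H^n\ne0 .$$

**Lemma 2.1.** *If the leading part for $\mu$ is triangular up to $k$, then some number greater than $\mu$ is admissible.*

*Proof.* Put $w_i'=w_i+\varepsilon(2\mu)^{-i}$. Each tree of $H_i$ has new weight at least $\mu w_i+\varepsilon(2\mu)^{1-i}>\mu w_i'$. Only finitely many trees have weight below a given bound. So the old weights of the other trees of $\Psi_i$ exceed $\mu w_i$ by at least a fixed positive amount. For small $\varepsilon>0$, the least new weight in $\Psi_i$ therefore exceeds $\mu w_i'$ for every $i$. ∎

Let $\Sigma_k$ be the set of spectral radii of $k\times k$ nonnegative integer matrices. A bound on the spectral radius bounds the integer coefficients of the characteristic polynomial. Hence $\Sigma_k$ has only finitely many elements in each bounded interval. The next lemma concerns a fixed set of variables and is close to the results of [3].

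**Lemma 2.2.** *If $\Psi^k\ne0$, then $\Psi$ has a largest admissible number. It belongs to $\Sigma_k$ and is at most $\operatorname{ord}\Psi^k$.*

*Proof.* Let $\mu$ be admissible, and number the variables so that $w_1\ge\dots\ge w_k$. A tree of $\Psi_i$ either has a leaf $u_j$ with $j<i$ or has degree at least $\mu$. Induction on $i$ gives $\operatorname{ord}(\Psi^n)_i\ge\mu$ for $n\ge i$. Thus $\mu\le\operatorname{ord}\Psi^k$.

Next we show, for arbitrary $\Psi$ and by induction on $k$, that a finite limit $\mu$ of admissible numbers $\mu_\nu$ is admissible. Normalize the corresponding weights to have maximum $1$, and pass to a subsequential limit $w^*\ge0$. Then $w^*(\tau)\ge\mu w_i^*$ for every tree of $\Psi_i$. Let $J=\{j:w_j^*=0\}$. If $J$ is empty, we are done. Otherwise consider $(\Psi_j)_{j\in J}$ with the variables outside $J$ set to zero. Every $\mu_\nu$ is admissible for this smaller system, so $\mu$ is admissible for it with some weights $w'$. Extend $w'$ by zero. Then $w^*+\varepsilon w'$ works for $\Psi$ when $\varepsilon$ is small, because a tree with a leaf outside $J$ has weight at least $\min_{i\notin J}w_i^*$.

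So there is a largest admissible $\mu$. Fix weights for it, and number the variables so that $H$ is triangular up to $r$ with $r$ as large as possible. By Lemma 2.1, $r<k$. By maximality, each $H_i$ with $i>r$ contains a tree in $u_{r+1},\dots,u_k$ alone. Let $m_{ij}$ count the leaves $u_j$ of this tree. The matrix $(m_{ij})_{i,j>r}$ has the positive eigenvector $(w_j)_{j>r}$ with eigenvalue $\mu$, so $\mu$ is its spectral radius. Padding it with zeros shows that $\mu\in\Sigma_k$. ∎

The following lemma is the graded form of the argument behind Kurosh's theorem on subalgebras of free nonassociative algebras [12].

**Lemma 2.3.** *Let each $H_i\in\mathcal P$ be zero or homogeneous of weight $\mu w_i$. If the map $\sigma:\varphi\mapsto\varphi\circ H$ is not injective on $\mathcal P$, then $H_i=q\circ H$ for some $i$ and some $q\in\mathcal P$ which does not involve $u_i$ and is zero or homogeneous of weight $w_i$.*

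*Proof.* The kernel of $\sigma$ is graded by weight. Let $\varphi\neq0$ be a homogeneous element of it with least weight $s$, and let $V$ be the span of the trees of weight less than $s$. Then $\sigma$ is injective on $V$, and hence, by (2.1), on $\bigoplus_{j\ge2}\operatorname{Sym}^jV$. All trees of $\varphi$ of degree at least two lie in the latter space. So $\varphi$ must contain a term $cu_i$ with $c\ne0$, and $w_i=s$. No other tree of weight $w_i$ has the leaf $u_i$. Thus $\varphi=c(u_i-q)$ with $q$ as required. ∎

## 3. THE EXACT ORDER OF AN ANALYTIC METHOD

A *change of variables* $G\in\mathcal P^k$ is a finite composition of permutations and of substitutions $u_i\mapsto cu_i-q$, where $c\ne0$ and $q\in\mathcal P$ does not involve $u_i$. Its inverse is of the same kind. The iterates of $\Psi=G\circ\Phi\circ G^{-1}$ satisfy $\operatorname{ord}\Psi^n=c_n$.

**Theorem 3.1.** *Consider an analytic method with $k$ points such that $\Phi^k\ne0$. Then its order $\lambda$ is finite and belongs to $\Sigma_k$. Moreover, there are a change of variables $G$, weights $w$ and an integer $0\le r<k$ with the following properties.*

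(i) *The number $\lambda$ is admissible for $\Psi=G\circ\Phi\circ G^{-1}$ with weights $w$, and the leading part $H$ is triangular up to $r$.*

(ii) *Let $\bar H$ be $(H_{r+1},\dots,H_k)$ with $u_1,\dots,u_r$ set to zero. Substitution of $\bar H$ is injective on finite combinations of trees in $u_{r+1},\dots,u_k$.*

(iii) *With $\delta=\min w_i/\max w_i$, one has $\delta\lambda^n\le c_n\le\lambda^n$ for all $n$.*

If $\Phi^k=0$, the rule solves every equation exactly in $k$ steps from nearby starts. So the hypothesis says precisely that the order is finite.

*Proof.* By Lemma 2.2, for each $G$ the largest admissible number of $G\circ\Phi\circ G^{-1}$ lies in the finite set $\Sigma_k\cap[1,c_k]$. Let $\mu$ be the maximum of these numbers. Among all $G$ and $w$ for which $\mu$ is admissible, choose a pair whose leading part $H$ is triangular up to $r$ with $r$ as large as possible. By Lemma 2.1, $r<k$.

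Suppose that (ii) fails. Lemma 2.3 gives $i>r$ and $q$ such that $\bar H_i=q\circ\bar H$. Here $q$ is zero or homogeneous of weight $w_i$, and involves only the $u_j$ with $j>r$, $j\ne i$. Let $Q$ be the change $u_i\mapsto u_i-q$. Both $Q$ and $Q^{-1}$ preserve weights. Hence $\mu$ is admissible for $Q\circ\Psi\circ Q^{-1}$, with leading part $Q\circ H\circ Q^{-1}$.

This leading part is still triangular up to $r$, because $Q$ fixes $u_1,\dots,u_r$. Its $i$-th component is $(H_i-q\circ H)\circ Q^{-1}$. Since $\bar H_i=q\circ\bar H$, every tree of this component has a leaf among $u_1,\dots,u_r$. Moving $i$ to position $r+1$ contradicts the choice of $r$. Thus (ii) holds.

The components $H_1,\dots,H_r$ vanish when $u_1=\dots=u_r=0$. Therefore setting these variables to zero in $H^n$ gives $(0,\bar H^n)$, which is nonzero by (ii). Now (2.4) yields $\delta\mu^n\le c_n\le\mu^n/\delta$. Hence $\lambda=\mu\in\Sigma_k$, and (i) holds. The upper bound in (iii) follows from (2.3). ∎

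**Theorem 3.2.** *A real number $\lambda>1$ is the order of an analytic method with $k$ points if and only if $\lambda\in\Sigma_k$.*

*Proof.* Necessity is contained in Theorem 3.1. Conversely, let $\lambda>1$ be the spectral radius of a $k\times k$ nonnegative integer matrix. Choose an irreducible principal submatrix with the same spectral radius. Enlarge it to size $k$ by adding zero columns and copies of its first row. The resulting matrix $(m_{ij})$ has a positive eigenvector $w$ with eigenvalue $\lambda$, and its row sums $d_i$ are positive.

Choose $L$ with $2^Lw_1>\lambda\max w_i$. Let $z$ be obtained from $p_1$ by $L$ Newton steps, and put
$$p_i^+=z+\frac1{d_i!}f'(z)^{-1}f^{(d_i)}(z)\big((p_1-z)^{m_{i1}},\dots,(p_k-z)^{m_{ik}}\big),$$
where the exponents denote repeated arguments. This is an analytic method. Every term of its expansion that involves $z-x^*$ has weight at least $2^Lw_1$. The one remaining term of $\Phi_i$ is a tree with $m_{ij}$ leaves $u_j$, and it has weight $\lambda w_i$. So $\lambda$ is admissible and each $H_i$ is a single tree. Then $H^n\ne0$ for all $n$, and the order is $\lambda$ by (2.4). ∎

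## 4. CONVERGENCE BALL AND SHARPNESS OF THE ORDER

Throughout this section the method has $k$ points and order $1<\lambda<\infty$. We keep the notation of Theorem 3.1 and normalize $\min w_i=1$.

**Theorem 4.1.** *There is $R>0$, depending only on the method, with the following property. For every equation and all starting points in $\mathbf B(x^*,R/\gamma)$, the iteration is well defined and*
$$\gamma\|e^{(n)}\|\le\big(\gamma\|e^{(0)}\|/R\big)^{\delta\lambda^n},\qquad n=0,1,\dots .$$

*Proof.* For $u\in E^k$ put $N(u)=\max_i(\gamma\|u_i\|)^{1/w_i}$. Choose $\rho\le1$ with all $|\Psi_i|_\rho$ finite. Every tree of $\Psi_i$ has $w(\tau)\ge\lambda w_i$ and $w(\tau)\ge|\tau|$. So for $N(u)\le\rho$, (2.2) gives
$$\gamma\|\Psi_i(u)\|\le\sum_\tau|\Psi_{i,\tau}|\,N(u)^{w(\tau)}\le\big(N(u)/\rho\big)^{\lambda w_i}|\Psi_i|_\rho .$$
Hence $N(\Psi(u))\le KN(u)^\lambda$ with $K$ independent of the equation. By (2.2) there is also such a constant $L\ge1$ with $\|G^{\pm1}(e)\|\le L\|e\|$ for $\gamma\|e\|\le1$.

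Take $\rho_0\le\min(\rho,1/L)$ with $K\rho_0^{\lambda-1}\le1$. Take it also so small that $N(u)\le\rho_0$ implies that the method is defined at the error $G^{-1}(u)$ and maps it to $G^{-1}(\Psi(u))$. Put $R=\rho_0^{1/\delta}/L$ and $N_n=N(G(e^{(n)}))$. Then
$$N_0/\rho_0\le\big(\gamma\|e^{(0)}\|/R\big)^\delta<1,\qquad N_{n+1}/\rho_0\le(N_n/\rho_0)^\lambda .$$
Since $\gamma\|e^{(n)}\|\le LN_n\le N_n/\rho_0$, the estimate follows. ∎

The equations used in Section 2 to realize $c_n$ have dimensions that grow with $n$. The next lemma provides one equation that serves for all $n$.

**Lemma 4.1.** *There are a finite-dimensional space $E_0$, a polynomial equation $f(x)=x+\sum_{j\ge2}A_j(x,\dots,x)=0$ on $E_0$, and a nonzero $\xi\in E_0^k$ which is a periodic point of $H$.*

*Proof.* We use only the variables $u_{r+1},\dots,u_k$. Let $\sigma$ be substitution of $\bar H$. It is injective, commutes with brackets and multiplies weights by $\lambda$. Put $W=\lambda\max w_i$, and let $V$ be the span of the trees of weight at most $W$.

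Choose a homogeneous basis $\mathcal B$ of a graded complement of $V\cap\operatorname{im}\sigma$ in $V$. By induction on the weight, the elements $\sigma^n\beta$ of weight at most $W$, with $n\ge0$ and $\beta\in\mathcal B$, form a basis of $V$. Let $D$ be the largest $n$ that occurs, and fix an integer $P>2D$.

Let $E_0$ have the basis $\varepsilon_{n,\beta}$ with $n\in\mathbb Z/P\mathbb Z$ and $\beta\in\mathcal B$. Define the shift $S\varepsilon_{n,\beta}=\varepsilon_{n+1,\beta}$, and the injection $\iota:V\to E_0$ by $\iota(\sigma^n\beta)=\varepsilon_{n,\beta}$. Then $\iota\sigma\varphi=S\iota\varphi$ whenever $\sigma\varphi\in V$. Put
$$A_j(\varepsilon_{s+n_1,\beta_1},\dots,\varepsilon_{s+n_j,\beta_j})=S^s\iota[\sigma^{n_1}\beta_1,\dots,\sigma^{n_j}\beta_j]$$
whenever $\min n_i=0$ and the bracket has weight at most $W$. Let $A_j$ vanish on all other tuples of basis vectors.

This definition is unambiguous. If $s$ and $s'$ describe the same tuple, then both $s-s'$ and $s'-s$ are congruent modulo $P$ to numbers in $[0,D]$, which forces $s\equiv s'$. The $A_j$ are symmetric, commute with $S$, and vanish for $j>W$. Checking on the basis of $V$, we find
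$$A_j(\iota\varphi_1,\dots,\iota\varphi_j)=\iota[\varphi_1,\dots,\varphi_j]$$
for homogeneous $\varphi_i$ of total weight at most $W$.

Set $\xi_i=0$ for $i\le r$ and $\xi_i=\iota u_i$ for $i>r$. For $i\le r$, triangularity gives $H_i(\xi)=0$. For $i>r$, we have $H_i(\xi)=\iota\bar H_i=\iota\sigma u_i=S\xi_i$. Hence $H^n(\xi)=S^n\xi$ for all $n$. ∎

**Theorem 4.2.** *For the polynomial system of Lemma 4.1 and almost every starting state sufficiently near its zero $x^*=0$,*
$$\lim_{n\to\infty}\Big(\log\frac1{\|e^{(n)}\|}\Big)^{1/n}=\lambda .$$

*Proof.* Since $G$ is a polynomial automorphism of $E_0^k$ fixing $0$, we may work with $\Psi$. In the real case we complexify. By the proof of Theorem 4.1, there is a polydisc $\Delta$ about $0$ on which all $\Psi^n$ are holomorphic and bounded by $1$.

The polynomial $H^n$ is a sum of Taylor terms of $\Psi^n$ of degree at most $\lambda^n/\delta$. Cauchy's inequalities therefore give
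$$\|H^n(\xi)\|\le C^{\lambda^n}\sup_{\Delta/2}\|\Psi^n\|$$
with $C$ independent of $n$. The left side is bounded away from zero by Lemma 4.1. So the plurisubharmonic functions $\theta_n=\lambda^{-n}\log\|\Psi^n\|\le0$ have $\sup_{\Delta/2}\theta_n\ge-C'$.

A sequence of nonpositive subharmonic functions on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [10, Theorem 3.2.12]. Hence $\{\theta_n\}$ is bounded in $L^1_{\rm loc}(\Delta)$, and $\theta=\sum_{n\ge1}n^{-2}\theta_n$ is plurisubharmonic and not identically $-\infty$. Thus $\theta$ is finite almost everywhere in $\Delta$. It is also finite at almost every real point, by Fubini's theorem and the fact that polar sets in $\mathbb C$ have zero length.

Wherever $\theta$ is finite, $\log(1/\|\Psi^n\|)\le|\theta|\,n^2\lambda^n$. Theorem 4.1 supplies the opposite bound. ∎

## 5. OPTIMALITY OF THE KING-WERNER METHOD

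In this section the state may also contain finitely many operators $B$ that approximate $f'(x^*)$ or its inverse and are updated recursively. The error of $B$ is the operator $f'(x^*)^{-1}B-I$ or $Bf'(x^*)-I$ on $E$.

For each such error we add a variable $U$, with the rule that $U\tau$ is a tree whenever $\tau$ is. The degree counts all occurrences of variables, and each occurrence of $U$ contributes a factor $\|U\|$ to (2.2). The operator components of $\Phi$ are series of trees of positive degree with one blank leaf, which is not counted. With these conventions, Definition 2.1 (with $\|U\|<\rho$) and the definition (2.3) of the order carry over. As before, $\mathcal S$ denotes the vector-valued series.

**Definition 5.1.** An analytic method has *Newton's cost* if, for some $m\ge0$, its state at time $n$ consists of points $x_j,y_j$ $(n\le j\le n+m)$ and finitely many auxiliary points and operators, and a step has the following form.

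(i) The point $x_{n+m+1}$ depends only on the state and the data $f(x_j)$, $f'(y_j)$, $n\le j\le n+m$.

(ii) The point $y_{n+m+1}$ depends only on these and on $f(x_{n+m+1})$.

(iii) The new auxiliary quantities depend only on all of the above and on $f'(y_{n+m+1})$.

The method (1.1) has this form with $m=0$.

We first turn the asymptotic order into an inequality valid at every step. Fix $\mu\ge1$ and $N\ge1$ with $c_N\ge\mu^N$, and put $W=\mu^N$. Take $N$ copies of all the variables, and give those of copy $j$ the weight $\mu^j$, $0\le j<N$. For $\varphi\in\mathcal S$, let $v(\varphi)$ be the supremum of the numbers $s$ for which
$$(5.1)\qquad \varphi=\psi(\Phi^0,\Phi^1,\dots,\Phi^{N-1})$$
for some series $\psi$ all of whose trees have weight at least $s$.

We have $\operatorname{ord}\varphi\le v(\varphi)\le W\operatorname{ord}\varphi$. The weights of trees form a discrete set, so the supremum is attained if $\varphi\ne0$. Each set $\mathcal S_{>s}=\{v>s\}$ is a linear subspace of finite codimension. Moreover,
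$$(5.2)\qquad v([\varphi_1,\dots,\varphi_i])\ge v(\varphi_1)+\dots+v(\varphi_i),\qquad v(\Theta\varphi)\ge\mu^j+v(\varphi)$$
for every operator component $\Theta$ of $\Phi^j$ with $j<N$. Composing (5.1) with $\Phi$ replaces each copy by the next, and replaces the last copy by $\Phi^N$. As a series in copy $0$, $\Phi^N$ has weight at least $c_N\ge\mu^N$. Hence
$$(5.3)\qquad v(\varphi\circ\Phi)\ge\mu\,v(\varphi).$$

Consider a method with Newton's cost. Let $X_n,Y_n\in\mathcal S$ express the errors of $x_n,y_n$ in terms of the initial errors. By stationarity, $X_{n+1}=X_n\circ\Phi$ and $Y_{n+1}=Y_n\circ\Phi$. Write $q_1,q_2,q_3,\dots$ for the sequence $X_0,Y_0,X_1,\dots$.

A linear functional on $\mathcal S$ has *level at most $s\ge0$* if it vanishes on $\mathcal S_{>s}$. A scalar polynomial $g$ on $\mathcal S$ has level at most $D$ if it is a constant plus a finite sum of products of such functionals, where the levels in each product add up to at most $D$. We call $g$ *invisible up to $q_\nu$* if $g(0)\ne0$, while $g(X_j)=0$ and $g'(Y_j)=0$ for all $X_j$ and $Y_j$ among $q_1,\dots,q_\nu$.

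**Lemma 5.1.** *If $g$ has level at most $D$ and is invisible up to $q_\nu$, where $\nu\ge1$, then $v(z)\le D+W$ for every affine combination $z$ of $q_1,\dots,q_{\nu+1}$.*

*Proof.* The polynomial $g$ is defined on the finite-dimensional space $E=\mathcal S/\mathcal S_{>D}$. This space is nonzero because $g$ is not constant. By (5.2), the brackets and the variables $U$ act on it. Choose a basis of $E$ adapted to the filtration $v$. For $0<t\le1$, let $\Lambda_t$ multiply each basis vector of value $s$ by $t^s$. Fix $0\ne\eta\in E$ and put
$$f_t(x)=x+\sum_{j\ge2}\Lambda_t[\underbrace{\Lambda_t^{-1}x,\dots,\Lambda_t^{-1}x}_{j}],\qquad \tilde f_t(x)=f_t(x)+t^{D+W}g(\Lambda_t^{-1}x)\,\eta .$$
The sum is finite, and by (5.2) its coefficients stay bounded as $t\to0$. The coefficients of $\tilde f_t-f_t$ are $O(t^W)$. The operator $f_t$ has the zero $0$. Since $g(0)\neq0$, the inverse function theorem gives a zero $\tilde x_t$ of $\tilde f_t$ with
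$$(5.4)\qquad C^{-1}t^{D+W}\le\|\tilde x_t\|\le Ct^{D+W}.$$

Start the method for both equations at the same state, namely the one whose errors for $f_t$ are $\Lambda_tu_i$ and $\Lambda_tU\Lambda_t^{-1}$. All initial errors are $O(t)$, so any fixed number of steps is defined for small $t$. For $f_t$, the evaluation points are $\Lambda_tq_1,\Lambda_tq_2,\dots$. By invisibility, the two equations give the same data at the first $\nu$ of them. By Definition 5.1 and induction, the first $\nu+1$ evaluation points are the same in both runs.

For $f_t$, the errors at time $j<N$ are $O(t^{\mu^j})$, by (5.1) and (5.2). The same holds for $\tilde f_t$. Indeed, its initial errors and its maps $A_i$ differ from those of $f_t$ by $O(t^W)$. So the finitely many terms of $\Phi^j$ of degree less than $W$ change by $O(t^W)$, while the remaining terms sum to $O(t^W)$.

Now let $s\le v(z)$ be finite. Take a representation (5.1) of $z$ with weights at least $s$, and retain only the trees of $\psi$ of degree less than $s$. This finite sum has value $O(t^s)$ for both equations. It differs from $z$ by a convergent series of order at least $s$. Hence $z$ has value $O(t^s)$ for both equations.

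Since $z$ is an affine combination, these two values are the errors of one and the same point, measured from $0$ and from $\tilde x_t$. Thus $\tilde x_t=O(t^s)$, and (5.4) gives $s\le D+W$. ∎

**Theorem 5.1.** *Every analytic method with Newton's cost has order at most $1+\sqrt2$.*

*Proof.* Suppose not. Choose $\mu>1+\sqrt2$ smaller than the order, and $N$ with $c_N\ge\mu^N$. Put $a_n=v(X_n)$ and $b_n=v(Y_n)$. By (5.3),
$$(5.5)\qquad a_{n+1}\ge\mu a_n,\qquad b_{n+1}\ge\mu b_n .$$
Let $\alpha_n$ be the supremum of $v$ over the affine combinations of $X_0,Y_0,\dots,X_n$. Let $\beta_n$ be the same supremum with $Y_n$ included. Then $a_n\le\alpha_n$ and $b_n\le\beta_n\le\alpha_{n+1}$.

*Step 1.* We claim that these numbers are finite and that, with $b_{-1}=0$,
$$(5.6)\qquad \beta_n\le\alpha_n+b_{n-1}+W,\qquad \alpha_{n+1}\le\beta_n+b_n+W .$$

Suppose $v\le s<\infty$ on the affine hull of a finite set. Then the image of this hull in $\mathcal S/\mathcal S_{>s}$ avoids $0$. So some affine function of level at most $s$ vanishes on the set and equals $1$ at $0$.

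If $b_n$ is finite, then $b_0<\dots<b_n$, so $v\le b_n$ on the affine hull of $Y_0,\dots,Y_n$. Let $h_n$ be the corresponding affine function of level at most $b_n$, and put $h_{-1}=1$.

If $\ell$ is the affine function for $X_0,Y_0,\dots,X_n$, of level at most $\alpha_n$, then $\ell h_{n-1}$ is invisible up to $X_n$. If $\ell$ is the one for $X_0,Y_0,\dots,Y_n$, of level at most $\beta_n$, then $\ell h_n$ is invisible up to $Y_n$. Since $\alpha_0<\infty$, Lemma 5.1 and induction prove the claim.

*Step 2.* Say that $X_i$ is *matched with $Y_j$, with factor $\kappa$*, if $a_i=b_j$ and $v(X_i-\kappa Y_j)>a_i$. Then $\kappa\ne0$. Fix $n\ge1$. For each $i\le n$ we construct a polynomial $g_i$ with
$$(5.7)\qquad g_i(0)=0,\quad g_i(X_i)\ne0,\quad g_i(X_l)=0\ \ (l>i),\quad g_i'(Y_j)=0\ \ (j\le n).$$

Suppose first that $X_i$ is matched with none of $Y_0,\dots,Y_n$. Since the $b_j$ are distinct, $X_i$ is not in their span modulo $\mathcal S_{>a_i}$. So there is a linear functional $T$ of level at most $a_i$ with $T(X_i)=1$ and $T(Y_j)=0$ for $j\le n$. Take $g_i=T^2$.

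Suppose next that $X_i$ is matched with $Y_j$, $j\le n$. The series $Y_0,\dots,Y_j$ are linearly independent modulo $\mathcal S_{>a_i}$, and the later $Y_l$ lie in $\mathcal S_{>a_i}$. So there is $T$ of level at most $a_i$ with $T(Y_j)=1$ and $T(Y_l)=0$ for $l\ne j$. Then $T(X_i)=\kappa$. Take
$$g_i=T^2(2T-3)\quad\text{if }\kappa\ne\tfrac32,\qquad g_i=T^2(T-1)^2\quad\text{if }\kappa=\tfrac32 .$$
Both have zero derivative where $T=0$ or $T=1$. In all cases $T(X_l)=0$ for $l>i$, so (5.7) holds.

By (5.7), we can choose scalars $s_n,s_{n-1},\dots,s_0$ in turn so that $1+\sum s_ig_i$ is invisible up to $Y_n$. The terms with $i<n$ have level at most $4a_{n-1}<2a_n$. Lemma 5.1 gives
$$
(5.8)\qquad \alpha_{n+1}\le W+
\begin{cases}
2a_n&\text{if }X_n\text{ is matched with none of }Y_0,\dots,Y_n,\\
3a_n&\text{if it is matched with one of them and }\kappa\ne\frac32,\\
4a_n&\text{in every case.}
\end{cases}
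$$

We need one more estimate. Suppose that $X_n$ is matched with $Y_{n-1}$, with factor $\kappa\ne2$. Then $h_{n-1}(X_n)=1-\kappa$. The polynomial $h_{n-1}^2-(1-\kappa)^2$ has level at most $2a_n$. It vanishes at $X_n$, has zero derivative at $Y_0,\dots,Y_{n-1}$, and equals $\kappa(2-\kappa)\ne0$ at $0$. Adding a suitable combination of $g_0,\dots,g_{n-1}$ makes it invisible up to $X_n$. So in this case
$$(5.9)\qquad b_n\le2a_n+W .$$

*Step 3.* For large $n$, the first case of (5.8) contradicts (5.5). Hence $X_n$ is matched with some $Y_{j(n)}$, $j(n)\le n$. The index $j(n)$ is strictly increasing. So the nonnegative integer $n-j(n)$ is nonincreasing, and is eventually equal to a constant $d$.

If $d\ge2$, then $\mu^2a_n\le b_n\le\alpha_{n+1}\le4a_n+W$ for large $n$. This gives $\mu\le2$.

If $d=1$, then $b_n=a_{n+1}$ for large $n$. Now (5.9) would contradict (5.5), so the factor is $2$ for all large $n$. By (5.6) and the second case of (5.8),
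$$\mu a_n\le b_n\le\alpha_n+b_{n-1}+W\le3a_{n-1}+a_n+2W\le\Big(\frac3\mu+1\Big)a_n+2W .$$
This gives $\mu\le(1+\sqrt{13})/2<1+\sqrt2$.

If $d=0$, then $a_n=b_n$ for large $n$. Summing (5.6) and using (5.5), we obtain
$$\mu b_n\le\alpha_{n+1}\le b_n+2\sum_{j<n}b_j+O(n)\le\Big(1+\frac2{\mu-1}\Big)b_n+O(n).$$
Since $b_n\ge\mu^n$, this gives $(\mu-1)^2\le2$.

Each case contradicts $\mu>1+\sqrt2$. ∎

**Remark 5.1.** If there are no auxiliary quantities, the bound also holds for the sequence $x_n$ alone, that is, $\limsup(\operatorname{ord}X_n)^{1/n}\le1+\sqrt2$. To see this, take $\mu=N=1$, so that $v=\operatorname{ord}$. Then $a_n$ and $b_n$ are nondecreasing, and $c_n=\min(a_n,b_n)$. In Step 1, use $h_n=\prod_{j\le n}(1-T_j)$, where $T_j$ has level at most $b_j$ and $T_j(Y_j)=1$. This $h_n$ has level at most $(n+1)b_n$. Summing as before gives $a_n=O(n^2b_n)$, and hence $a_n=O(n^2c_n)$.

## 6. COROLLARIES AND EXAMPLES

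**Example 6.1.** For the King-Werner method, let $x,y$ denote the errors of the two stored points. Then $x^+=2[x,y]-[x,x]+\cdots$, and the tree $[x,x]$ prevents any number greater than $2$ from being admissible. In the variables $x$ and $z=2y-x$,
$$x^+=[x,z]+(\text{degree}\ge3),\qquad z^+=[x,[x,z]]+[z,[x,z]]+(\text{degree}\ge4).$$
With weights $1$ and $\sqrt2$, the number $1+\sqrt2$ is admissible. The leading part is $H=([x,z],[x,[x,z]])$, with matrix $\begin{pmatrix}1&1\\2&1\end{pmatrix}$. Its components are single trees, so $H^n\ne0$ for all $n$. From (2.4) and Theorem 5.1 we obtain the following corollary.

**Corollary 6.1.** *The largest order of an analytic method with Newton's cost is $1+\sqrt2$, and the King-Werner method attains it.*

**Corollary 6.2.** *Consider analytic methods with $k$ points and finite order.*

(i) *The order is an algebraic integer of degree at most $k$. Only finitely many orders occur below any given bound.*

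(ii) *If the coefficients of $\Phi$ are rational and computable, as they are for a formula with rational constants, then the order can be computed exactly in finitely many operations.*

*Proof.* Part (i) follows from $\lambda\in\Sigma_k$. For (ii), the proof of Theorem 3.1 works over $\mathbb Q$, so $G$ may be taken rational. The equalities $w(\tau)=\lambda w_i$ for the trees of $H$ are linear equations over $\mathbb Q(\lambda)$. The strict inequalities for the other trees persist near $w$. So the weights may be taken in $\mathbb Q(\lambda)$.

For a rational $G$, algebraic $w$ and $\mu$, and an integer $r<k$, properties (i) and (ii) of Theorem 3.1, with $\mu$ in place of $\lambda$, can be tested in finitely many operations. The first concerns finitely many trees, and the second is linear algebra by Lemma 2.3. Whenever both hold, the order equals $\mu$ by (2.4). Enumerating these data therefore finds the order. ∎

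**Example 6.2.** Theorem 3.1(i) has no analogue for scalar iterations. On $\mathbb C^2$, let $h=y^2-x^3+x^4$ and $\Phi=(h^2,h^3)$. Then $h\circ\Phi=h^8$, so the order is $8$. On every smooth curve through $0$, however, $h$ vanishes to order at most $3$, and so $\Phi$ vanishes to order at most $6$. In any local coordinates and with any weights, apply this to the axis of the variable of smaller weight. It shows that no number greater than $6$ is admissible. What fails is Lemma 2.3: the functions $h^2$ and $h^3$ satisfy a relation, but neither is a polynomial in the other.

**Remark 6.1.** Stationarity cannot be dropped from Theorem 5.1. The method of [7] has order $6$ and uses two values of $f$ and two of $f'$. It can be read as two different formulas used alternately, each with one value of $f$ and one of $f'$. Its order per step is then $\sqrt6$, which is slightly greater than $1+\sqrt2$.

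**Remark 6.2.** Recursively updated operators are covered by Theorem 5.1, but not by Sections 3 and 4. We do not know whether the finite orders of such methods must be algebraic.
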